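# A sharp Beck–Fiala version of Barvinok's bound for quadratic systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Barvinok's naive algorithm, extended by Liberti and Vu to $n\times K$ matrix variables, rounds a solution $X^*$ of a semidefinite relaxation to a point close to each of the original quadratic constraints. The error grows with the size of the system. We prove that if each variable occurs in at most $\Delta$ of the quadratic forms, then some point lies within $C\sqrt{\|X^*\|_2\ln(1+\Delta/K)/K}$ of every individual constraint. The number of constraints and the number of variables in each are unrestricted. Up to the universal constant $C$, the bound is optimal for all $\Delta\ge2$ and $K\ge1$. This is an existence theorem, and we do not bound the time needed to find the point.

**Keywords:** semidefinite rounding, quadratic systems, discrepancy, distance geometry

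## 1. Introduction

Our subject is the following question.

> **Sparse Rounding Problem.** Let $K\ge1$ be an integer, let $Q^1,\dots,Q^m$ be symmetric $n\times n$ matrices, and let $X^*\succeq0$. Suppose that each variable occurs in at most $\Delta$ forms, i.e. for each $v\le n$ at most $\Delta$ of the $Q^i$ have a nonzero $v$-th row. How small can $\max_i\operatorname{dist}(x,\mathcal D_i)$ be made, where
> $$\mathcal D_i=\{x\in\mathbb R^{n\times K}\mid \operatorname{trace}(x^\top Q^ix)=\operatorname{trace}(Q^iX^*)\}\,?\tag{1}$$

In applications, $X^*$ solves the Semidefinite Programming (SDP) relaxation of a system $L_i\le\operatorname{trace}(x^\top Q^ix)\le U_i$, so every point of $\mathcal D_i$ satisfies the $i$-th constraint. In the Distance Geometry Problem (DGP), the constraints prescribe the edge lengths of a graph in $\mathbb R^K$, and $\Delta$ is its maximum degree.

Barvinok [1] showed that Gaussian rounding achieves distance $O(\sqrt{\|X^*\|_2\ln n})$ when $K=1$ and $m$ is polynomial in $n$. Liberti and Vu [2] obtained $O(\sqrt{\|X^*\|_2\ln(nK)})$ for general $K$, and removed $K$ from the logarithm for the DGP. We ask whether $n$ can be removed as well. The model is the Beck–Fiala theorem [3], which bounds the discrepancy of a set system in terms of its maximum degree, however large the sets are.

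The answer has two parts. (i) We prove (Thm. 9) that some $x\in\mathbb R^{n\times K}$ satisfies

$$\forall i\le m\quad \operatorname{dist}(x,\mathcal D_i)\le C\sqrt{\|X^*\|_2}\;\tau(\Delta,K),\qquad \tau(\Delta,K)=\sqrt{\frac{\ln(1+\Delta/K)}{K}}.\tag{2}$$

It is enough that the orthogonal projectors onto the ranges of the $Q^i$ sum to at most $\Delta I$. (ii) We prove (Thm. 11) that Eq. (2) is optimal up to a constant for every $\Delta\ge2$ and $K\ge1$. In Barvinok's setting $K=1$, the right factor is therefore $\sqrt{\ln\Delta}$. For $K\ge\Delta$ it is $\sqrt\Delta/K$.

The closest earlier bounds depend on the total number of constraints. An exact solution exists when $m\le K(K+1)/2$ [4, 5]. For positive semidefinite forms, So, Ye and Zhang [6] bound the relative error in terms of $\ln m/K$. For rank-one forms, Jain [7] recently replaced $\ln m$ by $\ln(2+m/K^2)$, which gives the sharp Johnson–Lindenstrauss lemma. Barvinok and Rudelson [8] prove exact solvability under a spectral condition whose threshold is of order $1/m$. To our knowledge, no bound for the problem above that is independent of $m$, $n$ and the sizes of the constraints has been published.

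Our proof borrows from discrepancy theory. We hold large constraints fixed as in [3], and freeze dangerous ones as in [9]. We use decreasing energy terms and a dimension count in the manner of [10, 11]. Jain [7] also reduces rank by a walk of this general kind. Using the top eigenvalue of a weighted Gram matrix as a potential, with a reserve for constraints not yet tracked, is an idea we recall from recent preprints on the Komlós problem, including work of Guo, Fang and Lu. That attribution is from memory, and we use no result of those preprints. Here the potential acts on symmetric matrices, and we cancel its first variation by modifying the covariance that remains to be rounded.

Sect. 2 recalls the naive algorithm and explains why its analysis cannot give Eq. (2). Sect. 3 proves the upper bound and applies it to the DGP. Sect. 4 proves the lower bound.

## 2. The naive algorithm and its limits

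We write $\langle A,B\rangle=\operatorname{trace}(A^\top B)$. The associated norm, which defines all distances, is $\|\cdot\|$, and the operator norm is $\|\cdot\|_2$. The letter $C$ denotes universal constants. Note that $\tau(c\Delta,K)\le\sqrt c\,\tau(\Delta,K)$ for $c\ge1$.

The algorithm of [1, 2] has three steps:

1. factor $X^*=TT^\top$;
2. draw $y\in\mathbb R^{n\times K}$ with independent $N(0,1/K)$ entries;
3. return $x=Ty$.

Its output does not satisfy Eq. (2). Take $X^*=I$ and the constraints $\|x_v\|^2=1$ on the rows of $x$, so that $\Delta=1$. For fixed $K$, the largest error tends to infinity in probability as $n$ grows.

If $X^*$ is diagonal and each constraint has at most $k$ variables, the Lovász local lemma can replace the union bound, but the logarithm then contains $k\Delta$. For general $X^*$, even constraints on disjoint variables are dependent.

Moreover, the analogue of Eq. (2) for Lipschitz functions is false. Take $K=1$, fix $r>0$, and consider the 1-Lipschitz functions $f_v(y)=y_v$ and $f_0(y)=\operatorname{dist}(y,[-r,r]^n)$. Each variable occurs in two of them. If every $f_v$ is within $r$ of its Gaussian mean, then $f_0=0$, whereas
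$$\mathbb Ef_0\ge\sqrt n\,\mathbb E(|y_1|-r)_+\longrightarrow\infty .$$
A proof must therefore use more than the Lipschitz property. We keep Steps 1 and 3, and choose $y$ differently.

## 3. Rounding without the union bound

### 3.1. Three tools

The first tool is a rescaled logarithmic moment generating function of a Gaussian quadratic form.

**Lemma 1.** *Let $N$ be symmetric, and let $s,\kappa>0$ satisfy $s\|N\|_2<1$. For a matrix $z$ with $K$ columns and a symmetric $S$ with $0\preceq\kappa S\preceq sI$, put*
$$R=N(I-\kappa SN)^{-1},\qquad \phi(z,S)=\langle R,zz^\top\rangle-\kappa^{-1}\ln\det(I-\kappa SN).$$
*Then:*

*(a) $\langle N,zz^\top+S\rangle\le\phi(z,S)\le\langle N(I-sN)^{-1},zz^\top+S\rangle$;*

*(b) $\phi(z,S)-\langle N,S\rangle$ is nondecreasing in $S$ for the semidefinite order;*

*(c) $\phi(z+t\dot z,S-t^2\dot z\dot z^\top)=\phi(z,S)+2t\operatorname{trace}(z^\top R\dot z)-\kappa t^2\|z^\top R\dot z\|^2+O(t^3)$.*

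*Proof.* Since $\|\kappa SN\|_2<1$, the matrix $R(S)=\sum_{j\ge0}N(\kappa SN)^j$ is symmetric and smooth in $S$, with $dR=\kappa R\,dS\,R$. It is therefore nondecreasing, and $N\preceq R(S)\preceq N(I-sN)^{-1}$.

The function $-\kappa^{-1}\ln\det(I-\kappa SN)$ has gradient $R$, so it equals $\int_0^1\langle R(\theta S),S\rangle\,d\theta$. This proves (a). The gradient of $\phi$ in $S$ is $R+\kappa Rzz^\top R\succeq N$, which proves (b). The same formula gives (c), because the two terms $\pm t^2\langle R,\dot z\dot z^\top\rangle$ cancel. $\square$

The second tool is a dimension count.

**Lemma 2.** *Let $\Omega$ be a linear space of matrices whose columns lie in a fixed subspace of dimension $p$. Let $C_i,F_i$ be finitely many matrices of compatible sizes with $\|F_i\|_2\le a$, and let $w_i\ge0$ and $\theta>0$. On some subspace of $\Omega$ of codimension at most $p/\theta$,*
$$\sum_iw_i\langle F_i,C_i\xi\rangle^2\le\theta a^2\sum_iw_i\|C_i\xi\|^2 .$$

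*Proof.* Absorb $\sqrt{w_i}$ and the projector onto the fixed subspace into $C_i$. Then $\Sigma=\sum_iC_i^\top C_i$ has rank at most $p$. Using the pseudoinverse of $\Sigma^{1/2}$, write $C_i=D_i\Sigma^{1/2}$ with $\sum_i\|D_i\|^2=\operatorname{rank}\Sigma$.

Put $\eta=\Sigma^{1/2}\xi$. The right-hand side is $\theta a^2\|\eta\|^2$. The left-hand side is the positive semidefinite form $\sum_i\langle D_i^\top F_i,\eta\rangle^2$, whose trace is at most $a^2p$. At most $p/\theta$ of its eigenvalues exceed $\theta a^2$, and we require $\eta$ to be orthogonal to their eigenvectors. $\square$

The third tool is the Schur complement. For a subspace $\mathcal L\subseteq\mathbb R^n$ with projector $\Pi$, let $\mathbb S(\mathcal L)$ be the space of symmetric matrices with range in $\mathcal L$. Write $G\succ0$ in blocks along $\mathcal L\oplus\mathcal L^\perp$, and set
$$G_{\mathcal L}=G_{11}-G_{12}G_{22}^{-1}G_{21}\in\mathbb S(\mathcal L).$$
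This is the largest element of $\mathbb S(\mathcal L)$ below $G$ [12]. We use three standard facts:

- $0\preceq G_{\mathcal L'}\preceq G_{\mathcal L}\preceq G$ for $\mathcal L'\subseteq\mathcal L$;
- $(G+V)_{\mathcal L}=G_{\mathcal L}+V$ for $V\in\mathbb S(\mathcal L)$;
- the inverse of $G_{\mathcal L}$ on $\mathcal L$, written $G_{\mathcal L}^{-1}$, is $\Pi G^{-1}\Pi$.

### 3.2. Balancing the quadratic forms

Let $\Delta\ge1$, and let $B_1,\dots,B_m$ be matrices with $n$ columns such that
$$\|B_i\|_2\le1\quad(i\le m),\qquad \sum_iB_i^\top B_i\preceq\Delta I.\tag{3}$$
We abbreviate $\tau=\tau(\Delta,K)$. This subsection proves the following statement.

**Proposition 3.** *Assume Eq. (3), and let $M_i$ be symmetric with $\|M_i\|_2\le\frac12$. There is $y\in\mathbb R^{n\times K}$ such that*
$$\forall i\le m\quad\langle M_i,B_i(yy^\top-I)B_i^\top\rangle\le14\|M_iB_i\|^2+C\tau^2 .$$

**Parameters.** We add the pair $(B_0,M_0)=(I,I/2)$, which will keep $y$ bounded, and double $\Delta$ so that Eq. (3) still holds. Put
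$$A_i=B_i^\top B_i,\qquad v_i=\|M_iB_i\|^2,\qquad D=4\Delta/K,\qquad d=\min(1,D).$$
For a *level* $\ell\in\{-1,0,1,\dots,\infty\}$, let $s_\ell=2^{-\ell-1}$ and $N_{i\ell}=M_i(I-s_\ell M_i)^{-1}$. Thus $N_{i\infty}=M_i$. For $0\le\ell<\infty$, comparing eigenvalues gives
$$N_{i\ell}(I-s_\ell N_{i\ell})^{-1}=N_{i,\ell-1},\qquad 0\preceq N_{i,\ell-1}-N_{i\ell}\preceq4s_\ell M_i^2.\tag{4}$$
For these levels we also set
$$\sigma_\ell^2=4^{-\ell}d,\qquad\kappa_\ell=\frac{s_\ell}{2\sigma_\ell^2},\qquad\beta_\ell=\frac{K\kappa_\ell}{1000},\qquad\Lambda_\ell=\ln\frac{2^{5\ell+7}D^2}{d^2}.$$
Define increasing budgets by
$$b_{i,-1}=\langle N_{i,-1},B_iB_i^\top\rangle,\qquad b_{i\ell}=b_{i,\ell-1}+12s_\ell v_i+(\Lambda_\ell+1)/\beta_\ell .$$
We have $N_{i,-1}\preceq M_i+2M_i^2$ and $1/\beta_\ell=4000\cdot2^{-\ell}d/K$. Also $d(1+\ln(D/d))\le C\ln(1+D)$. Summing the series gives
$$b_{i\infty}:=\lim_\ell b_{i\ell}\le\langle M_i,B_iB_i^\top\rangle+14v_i+C\tau^2.\tag{5}$$

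**States.** A *state* is a triple $(y,Y,G)$ with $y\in\mathbb R^{n\times K}$, $Y\succeq0$, $G\succ0$ and $Y+G\preceq2I$. Here $Y$ is the covariance that remains to be rounded, and $G$ is a reserve that can be exchanged with $Y$. We start from $(0,I,I)$ and aim for $Y=0$. Put
$$f_{i\ell}=\langle N_{i\ell},B_i(yy^\top+Y)B_i^\top\rangle,\qquad \omega=\frac{2n-\operatorname{trace}(Y+G)+\|G\|^2}{6n}\in[0,1].$$
The values $f_{i\ell}$ are nonincreasing in $\ell$, and $\omega$ will measure progress.

**Phases.** At the beginning of a phase, let $\mathcal L$ be the range of $Y$, with projector $\Pi$ and dimension $\rho$. These stay fixed during the phase. The *states of the phase* are those in which $Y\in\mathbb S(\mathcal L)$ and $G$ differs from its value at the beginning of the phase by an element of $\mathbb S(\mathcal L)$. The next phase begins at one of these states, so successive subspaces are nested.

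Let $\alpha_i=\langle A_i,\Pi\rangle$. The level $\ell_i$ of index $i$ in the phase is:

- $-1$ if $\alpha_i>D$;
- $\infty$ if $\alpha_i=0$;
- otherwise, the least $\ell\ge0$ with $\alpha_i>\sigma_\ell^2/4$. In this case $i$ is *active*.

Levels never decrease from one phase to the next.

Let $i$ be active at level $\ell$. Let $G^i$ be the value of $G$ at the beginning of the first phase in which $i$ had this level. Then
$$\|B_i\Pi\|_2\le\sigma_\ell,\qquad\|B_i(G-G^i)\|_2\le2\sigma_\ell.\tag{6}$$
The first inequality follows from $\|B_i\Pi\|_2^2\le\min(1,\alpha_i)$. For the second, $G-G^i$ has operator norm at most 2, and its range lies in the subspace of that first phase, to which the first inequality also applies.

**The potential.** For active $i$ at level $\ell$, take $\phi$ from Lemma 1 with parameters $N_{i\ell},s_\ell,\kappa_\ell$, and define
$$h_i=\phi\big(B_iy,\;B_i(Y+G_{\mathcal L})B_i^\top\big)-\langle N_{i\ell},B_iG_{\mathcal L}B_i^\top\rangle-s_\ell\|M_iB_i(G-G^i)\|^2 .$$
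The lemma applies by Eq. (6), since $Y+G_{\mathcal L}\preceq2\Pi$. Lemma 1(a), Eq. (4) and $G_{\mathcal L}\preceq2I$ yield
$$f_{i\ell}-4s_\ell v_i\le h_i\le f_{i,\ell-1}+8s_\ell v_i.\tag{7}$$
Set
$$e_i=\beta_\ell(h_i-b_{i,\ell-1}-8s_\ell v_i),\qquad\psi_i=\frac{s_\ell}{\Delta D}\exp(e_i).$$
Let $\lambda$ be the largest eigenvalue of the following quadratic form on $\mathbb S(\mathcal L)$, with $\lambda=0$ if $\rho=0$:
$$q(W)=\sum_{i\text{ active}}\psi_i\langle A_i,W\rangle^2+\frac1\Delta\sum_is_{\ell_i}\langle A_i,W^2\rangle+\langle G^{-1},W^2\rangle+\frac{(\operatorname{trace}W)^2}{n}.\tag{8}$$
The first term limits the number of indices near their budgets, and the second pays for changes of level. The third lets a change in $G$ offset changes in the weights $\psi_i$. The last makes $\lambda$ simple.

A state of the phase is *admissible* if:

- **(A1)** $f_{i\ell_i}\le b_{i\ell_i}$ for every inactive $i$;
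- **(A2)** $e_i\le\Lambda_{\ell_i}+\omega$ for every active $i$;
- **(A3)** $\lambda\le3+\omega$.

By Eq. (7) and the definition of the budgets, an admissible state satisfies
$$f_{i\ell_i}\le b_{i\ell_i}\quad\text{for every }i.\tag{9}$$

**Lemma 4.** *The state $(0,I,I)$ is admissible for the first phase. If a phase ends at an admissible state, that state is admissible for the next phase.*

*Proof.* We begin with the second claim. Let $\mathcal L'\subseteq\mathcal L$ be the new subspace, with projector $\Pi'$, and let $W\in\mathbb S(\mathcal L')$. The value $\omega$ and the last two terms of Eq. (8) are unchanged. We check that each index satisfies its condition, and that its contribution to $q(W)$ does not increase.

An inactive index that keeps its level is unaffected. If an active index keeps its level, then $h_i$ does not increase, by Lemma 1(b) and $G_{\mathcal L'}\preceq G_{\mathcal L}$. Hence neither $e_i$ nor $\psi_i$ increases.

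Suppose that the level rises from $\ell$ to $\ell'$. By Eq. (9) and monotonicity, $f_{ij}\le b_{ij}$ for all $j\ge\ell$. If $\ell'=\infty$, then (A1) holds and the index contributes nothing to $q$. Otherwise Eq. (7) gives $e_i\le0$, so (A2) holds. By Cauchy–Schwarz,
$$\langle A_i,W\rangle^2=\langle B_i\Pi',B_iW\rangle^2\le\langle A_i,\Pi'\rangle\langle A_i,W^2\rangle\le D\langle A_i,W^2\rangle .$$
The new contribution is thus at most $2s_{\ell'}\langle A_i,W^2\rangle/\Delta$. Since $2s_{\ell'}\le s_\ell$, this is at most the old contribution.

At $(0,I,I)$ we have $f_{i,-1}=b_{i,-1}$. With every level formally set to $-1$, Eq. (8) is at most $3\|W\|^2$. Raising the levels to their true values as above proves the first claim. $\square$

**Lemma 5.** *If a phase with $\rho\ge1$ has an admissible state, then it has one with $\operatorname{rank}Y<\rho$.*

*Proof.* The admissible states form a compact set. They are bounded by Eq. (9) for $i=0$. Applying (A3) to rank-one projectors gives $G_{\mathcal L}\succeq\Pi/4$. The blocks $G_{12},G_{22}$ are fixed during the phase, so limits of admissible matrices $G$ remain positive definite. All the other conditions are closed.

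Choose an admissible state maximizing $\omega$, and suppose that $Y$ is positive definite on $\mathcal L$. Consider the paths
$$y(t)=y+tu,\qquad Y(t)=Y-tV-t^2uu^\top,\qquad G(t)=G+tV,$$
where $V\in\mathbb S(\mathcal L)$ and the $K$ columns of $u$ lie in $\mathcal L$. For small $|t|$ these are states of the phase. The directions $\xi=\operatorname{diag}(u,V)$ form a space of dimension $K\rho+\dim\mathbb S(\mathcal L)$. We shall find one that preserves admissibility and increases $\omega$.

*Expansion of the exponents.* Fix an active $i$ and omit the level from the notation. Let $z=B_iy$, let $R$ be as in Lemma 1, and put
$$J_i=(I-sM_i)^{-1}B_i\Pi+2sM_iB_i(G-G^i).$$
By Eq. (6), $\|J_i\|_2\le3\sigma$. Along the path, $Y+G_{\mathcal L}$ changes by exactly $-t^2uu^\top$. Lemma 1(c) therefore gives
$$h_i(t)=h_i+t\big(2\operatorname{trace}(z^\top RB_iu)-\langle J_i,M_iB_iV\rangle\big)-t^2\big(\kappa\|z^\top RB_iu\|^2+s\|M_iB_iV\|^2\big)+O(t^3).$$
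Equivalently,
$$e_i(t)=e_i+tg_i-t^2c_i+O(t^3),\qquad g_i=\langle F_i,C_i\xi\rangle,\quad c_i=\|C_i\xi\|^2,\tag{10}$$
where
$$C_i=\operatorname{diag}\big(\sqrt{\beta\kappa}\,z^\top RB_i,\ \sqrt{\beta s}\,M_iB_i\big),\qquad F_i=\operatorname{diag}\big(2\sqrt{\beta/\kappa}\,I_K,\ -\sqrt{\beta/s}\,J_i\big).$$
Our parameters give $\|F_i\|_2^2\le\frac92\beta/\kappa\le K/200$.

*The top eigenvector.* Let $|W|$ denote the matrix absolute value. If $W$ is indefinite, then $q(|W|)>q(W)$: the first sum in Eq. (8) does not decrease, the next two terms are unchanged, and the last strictly increases. Every top eigenvector is thus semidefinite, and in particular has nonzero trace. It follows that $\lambda$ is simple. Let $W_0\succeq0$ be its unit eigenvector, and put
$$w_i=\psi_i\langle A_i,W_0\rangle^2,\qquad \Xi=\sum_{i\text{ active}}\psi_ig_i\langle A_i,W_0\rangle\,\Pi A_i\Pi,\qquad H=G_{\mathcal L}^{-1}VG_{\mathcal L}^{-1}.$$
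Both $\Xi$ and $H$ are linear in $\xi$.

*Choice of direction.* We impose four groups of homogeneous linear equations on $\xi$.

1. For each index at level $-1$, the function $f_{i,-1}(t)$ is affine in $t$, and we require its slope to vanish. Since $\sum_i\alpha_i\le\Delta\rho$, there are at most $\Delta\rho/D=K\rho/4$ such indices.

2. For each active index with $e_i\ge\Lambda_{\ell_i}$, we require $g_i=0$. Such an index, at level $\ell$, satisfies
$$\psi_i\alpha_i^2\ge\frac{s_\ell}{\Delta D}\exp(\Lambda_\ell)\frac{\sigma_\ell^4}{16}=\frac{16}K .$$
Since $\sum_i\psi_i\alpha_i^2\le q(\Pi)\le4\rho$, there are at most $K\rho/4$ of them.

3. We apply Lemma 2 with $p=2\rho$, $\theta=8/K$ and $a^2=K/200$. At most $K\rho/4$ equations then ensure
$$\sum_iw_ig_i^2\le\frac1{25}\sum_iw_ic_i.\tag{11}$$

4. We impose the $\dim\mathbb S(\mathcal L)$ equations
$$\tfrac12(HW_0+W_0H)=\Xi.\tag{12}$$

There are fewer equations than unknowns, so a nonzero solution exists. Choose its sign so that $\langle G,V\rangle\ge0$. For $t>0$ we then have
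$$\omega(t)\ge\omega+\frac{t^2\|\xi\|^2}{6n}.\tag{13}$$

*Admissibility.* Condition (A1) is preserved at level $-1$ by the first group of equations, and at level $\infty$ because $B_i\Pi=0$. For indices in the second group, Eq. (10) gives $e_i(t)\le e_i+O(t^3)$, so (A2) holds for small $t>0$ by Eq. (13). For the other active indices it holds by continuity.

For (A3), we use the expansion
$$(G_{\mathcal L}+tV)^{-1}=G_{\mathcal L}^{-1}-tH+t^2HG_{\mathcal L}H+O(t^3).$$
The first derivative of the self-adjoint operator of $q$ sends $W_0$ to $\Xi-\frac12(HW_0+W_0H)$, which vanishes by Eq. (12). The perturbation formula for a simple eigenvalue therefore reduces to
$$\lambda(t)=\lambda+t^2\Big(\sum_iw_i\big(\tfrac12g_i^2-c_i\big)+\langle HG_{\mathcal L}H,W_0^2\rangle\Big)+O(t^3).\tag{14}$$
By Cauchy–Schwarz, $\langle\Xi,W\rangle^2\le q(W)\sum_iw_ig_i^2$ for every $W\in\mathbb S(\mathcal L)$. Hence $\|\Xi\|^2\le4\sum_iw_ig_i^2$. Since $W_0\succeq0$, Eq. (12) also gives
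$$\|\Xi\|^2=\tfrac12\|HW_0\|^2+\tfrac12\operatorname{trace}(HW_0HW_0)\ge\tfrac12\|HW_0\|^2 .$$
Consequently,
$$\langle HG_{\mathcal L}H,W_0^2\rangle\le2\|HW_0\|^2\le16\sum_iw_ig_i^2 .$$
By Eq. (11), the coefficient of $t^2$ in Eq. (14) is nonpositive. Thus $\lambda(t)\le\lambda+O(t^3)$, and (A3) holds for small $t>0$ by Eq. (13). We have found an admissible state with larger $\omega$, a contradiction. $\square$

*Proof of Prop. 3.* By Lemmas 4 and 5, after at most $n$ phases we reach a state that is admissible for $\mathcal L=\{0\}$. Then $Y=0$ and all levels are $\infty$, so Eqs. (5) and (9) give the result. $\square$

**Corollary 6.** *Assume Eq. (3), and let $M_i$ be symmetric with $\|M_i\|_2\le1$. There is $y\in\mathbb R^{n\times K}$ such that, with $r=C\tau$,*
$$\forall i\le m\quad|\langle M_i,B_i(yy^\top-I)B_i^\top\rangle|\le r\|M_iB_i\|+r^2 .$$

*Proof.* Let $\varepsilon_i=\tau/(\|M_iB_i\|+2\tau)\le\frac12$. Apply Prop. 3 to the pairs $(B_i,\pm\varepsilon_iM_i)$, with $2\Delta$ in place of $\Delta$, and divide by $\varepsilon_i$. $\square$

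### 3.3. From quadratic forms to distances

A small error in the value of a form need not imply a small distance to its level set, since the gradient may be small. The next lemma shows that two auxiliary forms control the distance to each side of the level set.

**Lemma 7.** *Let $Q$ be symmetric, $S\succeq0$ and $r>0$. There are symmetric matrices $M',M''$ of operator norm at most 1 with the following property. If*
$$\langle M,zz^\top-S\rangle\le r\langle M^2,S\rangle^{1/2}+r^2\quad\text{for }M\in\{M',M''\},$$
*then some $z'$ satisfies $\|z'-z\|\le7r$ and $\langle Q,z'z'^\top\rangle\le\langle Q,S\rangle$.*

*Proof.* Call $\mu>0$ allowed if $\mu Q\succeq-I/2$. For such $\mu$, let $N=\mu Q(I+\mu Q)^{-1}$ and $\nu=\langle N^2,S\rangle^{1/2}$. Then $\|N\|_2\le1$ and $N\preceq\mu Q$. The value $\nu$ is continuous in $\mu$ and tends to 0 with it. We choose $N$ as follows.

(a) If $\nu=3r$ for some allowed $\mu$, use that $\mu$.

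(b) If not, and $Q$ has a negative eigenvalue, use the largest allowed $\mu$.

(c) Otherwise $Q\succeq0$. Let $\mu\to\infty$, so that $N$ is the projector onto the range of $Q$.

In all cases $\nu\le3r$. Take $M'=(N-N^2)/2$ and $M''=N^2$; both have square at most $N^2$. For $z'=(I-N)z$,
$$\|z'-z\|^2=\langle N^2,zz^\top\rangle\le\nu^2+r\nu+r^2\le13r^2 .$$
In case (c), $Qz'=0$ and we are done. In the other cases $(I-N)\mu Q(I-N)=N-N^2$, so
$$\mu\langle Q,z'z'^\top\rangle\le\langle N,S\rangle-\nu^2+2r\nu+2r^2\le\mu\langle Q,S\rangle+3r^2-(\nu-r)^2 .$$
This settles case (a). In case (b), $\mu Q$ has a unit eigenvector $w$ with eigenvalue $-\frac12$. For one choice of sign, adding $\pm\sqrt6\,rw$ to the first column of $z'$ decreases the left-hand side by at least $3r^2$. Finally, $\sqrt{13}+\sqrt6<7$. $\square$

**Proposition 8.** *Assume Eq. (3), and let $Q^i$ be arbitrary symmetric matrices of compatible sizes. There is $y\in\mathbb R^{n\times K}$ such that, for every $i$, the matrix $B_iy$ is within $C\tau$ of $\{z\mid\langle Q^i,zz^\top\rangle=\langle Q^i,B_iB_i^\top\rangle\}$.*

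*Proof.* Let $r$ be the value given by Cor. 6 for $4\Delta$. Apply Lemma 7 to $Q^i$ and to $-Q^i$, with $S=B_iB_i^\top$. This produces four matrices per index, and we apply Cor. 6 to all of them.

The ball of radius $7r$ around $B_iy$ then contains a point where the form is at most its target, and a point where it is at least its target. As in [1, 2], the segment between them meets the quadric. $\square$

**Theorem 9.** *Let $K\ge1$, $\Delta\ge1$ and $X^*\succeq0$. Let $P_i$ be the orthogonal projector onto the range of $Q^i$, and assume $\sum_iP_i\preceq\Delta I$. This holds, in particular, if each variable occurs in at most $\Delta$ forms. Then some $x\in\mathbb R^{n\times K}$ satisfies*
$$\forall i\le m\quad\operatorname{dist}(x,\mathcal D_i)\le C\sqrt{\frac{\|X^*\|_2\ln(1+\Delta/K)}{K}} .$$

*Proof.* Each $P_i$ is dominated by the projector onto the coordinates occurring in $Q^i$, which proves the assertion about sparse systems.

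The case $X^*=0$ is trivial, so by scaling we assume $\|X^*\|_2=1$. Factor $X^*=TT^\top$. The matrices $B_i=P_iT$ satisfy Eq. (3), and $\langle Q^i,B_iB_i^\top\rangle=\operatorname{trace}(Q^iX^*)$. Take $y$ from Prop. 8 and put $x=Ty$. For each $i$ there is $z\in\mathcal D_i$ with $\|z-P_ix\|\le C\tau$. Since $Q^i(I-P_i)=0$, the point $z+(I-P_i)x$ also belongs to $\mathcal D_i$, and it is within $C\tau$ of $x$. $\square$

### 3.4. The DGP case: removing the dependence on $n$

Let $X^*=TT^\top$ solve the SDP relaxation of a DGP instance with exact or interval data. The rows $T_v$ realize the graph in $\mathbb R^n$, with feasible edge lengths $d^*_{uv}=\|T_u-T_v\|$.

**Corollary 10.** *(a) If the graph has maximum degree $\Delta\ge1$, there is a realization $x$ in $\mathbb R^K$ such that, on every edge,*
$$\big|\|x_u-x_v\|-d^*_{uv}\big|\le C\sqrt{\|X^*\|_2}\,\tau(\Delta,K).$$

*(b) Suppose some $d^*_{uv}$ is positive. For each such edge put $B_{uv}=(T_u-T_v)/d^*_{uv}$, and let $\Gamma=\|\sum B_{uv}^\top B_{uv}\|_2$. There is a realization $x=Ty$ in $\mathbb R^K$ such that, on every edge,*
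$$\big|\|x_u-x_v\|-d^*_{uv}\big|\le C\tau(\Gamma,K)\,d^*_{uv}.$$

*Proof.* Part (a) follows from Thm. 9, because $x\mapsto\|x_u-x_v\|$ is $\sqrt2$-Lipschitz. For (b), apply Prop. 8 to the unit row vectors $B_{uv}$ and the quadric $\|z\|^2=1$. Edges of length zero are preserved by linearity. $\square$

Part (a) replaces the factor $\sqrt{\ln n}$ of [2, Thm. 7] by $\tau(\Delta,K)$, for a different choice of $y$.

Part (b) is a linear Johnson–Lindenstrauss lemma in which the number of edges is replaced by $\Gamma\le m$. If the edge directions form a tight frame in dimension $N$, then $\Gamma=m/N$. For $N=2K$ this gives the bound of the halving step in [7], which needs no frame hypothesis. For $m=O(N)$ it gives relative error $O(1/K)$, however large $m$ is. One cannot replace $\Gamma$ by the maximum degree in (b): Jain and Tu [13] show that small relative error can require dimension $\Omega(\ln n)$ at degree three.

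## 4. A matching lower bound

We use three standard facts about nets [14, Ch. 4]. The unit sphere of $\mathbb R^p$ has a $\frac14$-net of at most $9^p$ points. Over such a net, $\|A\|_2\le2\max_u|u^\top Au|$ for every symmetric $A$. Likewise, $\|x\|_2\le\frac43\max_u\|x^\top u\|$ for every matrix $x$ with $p$ rows. The comparison of rank and Frobenius norm below is familiar from lower bounds for linear dimension reduction [15].

**Theorem 11.** *There is a universal $c>0$ with the following property. For all integers $\Delta\ge2$ and $K\ge1$, some instance of the Sparse Rounding Problem with $\|X^*\|_2=1$ satisfies $\max_i\operatorname{dist}(x,\mathcal D_i)\ge c\,\tau(\Delta,K)$ for every $x\in\mathbb R^{n\times K}$.*

*Proof.* Write $\delta=\max_i\operatorname{dist}(x,\mathcal D_i)$. For each integer $s\ge1$, we first construct an instance with $X^*=I$, in which each variable occurs in at most $3K\cdot81^s$ forms and every $x$ has
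$$\delta\ge\tfrac1{30}\sqrt{s/K}.\tag{15}$$
For a unit vector $u$, the distance from $x$ to the quadric of the form $uu^\top$ is $\big|\|x^\top u\|-1\big|$.

Suppose $s\le K$. Take $p=\lceil2K/s\rceil$ blocks of $s$ variables, so that $2K\le n=ps\le3K$. For every pair of blocks, include the forms $uu^\top$, with $u$ in a $\frac14$-net of the unit sphere on those $2s$ coordinates.

We may assume $\delta\le1$. Then $|u^\top(xx^\top-I)u|\le3\delta$ on every net, so each corresponding principal submatrix of $xx^\top-I$ has operator norm at most $6\delta$. These submatrices cover all entries. Since $xx^\top$ has rank at most $K$,
$$\frac n2\le n-K\le\|xx^\top-I\|^2\le\binom p2\,72s\delta^2\le\frac{36n^2\delta^2}{s}.$$
Hence $\delta^2\ge s/(216K)$, which implies Eq. (15).

Suppose $s>K$. Take $n=2s$, the forms $uu^\top$ for a $\frac14$-net of the whole sphere, and the form $I$. Then
$$\sqrt{2s}-\delta\le\|x\|\le\sqrt K\|x\|_2\le\tfrac43\sqrt K(1+\delta).$$
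Thus $\delta\ge\frac37(\sqrt2-\frac43)\sqrt{s/K}$, which again implies Eq. (15).

If $\Delta\ge243K$, choose the largest $s$ with $3K\cdot81^s\le\Delta$. Then $\ln(1+\Delta/K)\le11s$, and the theorem follows.

If $2\le\Delta<243K$, start from the instance with $s=1$, and replace each variable by
$$k=\lceil243K/(\Delta-1)\rceil\le729K/\Delta$$
copies. Let $J$ be the isometry sending each basis vector to $k^{-1/2}$ times the sum of its copies, and take $X^*=JJ^\top$. For every net vector $u$, form a unit vector $\tilde u$ by placing each nonzero entry of $u$ on one copy of its variable. We distribute these choices so that each copy is used at most $\Delta-1$ times. The forms are the matrices $\tilde u\tilde u^\top$, together with $I-JJ^\top$.

The quadric of the last form is the subspace $\{Jy\}$, so some $Jy$ is within $2\delta$ of every quadric. Since $J^\top\tilde u=u/\sqrt k$, this means that $\big|\|y^\top u\|-1\big|\le2\delta\sqrt k$ for every net vector $u$. Eq. (15) now gives
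$$\delta\ge\frac1{60\sqrt{kK}}\ge\frac{\sqrt\Delta}{1620K}\ge\frac{\tau(\Delta,K)}{1620}.\qquad\square$$

## 5. Concluding remarks

Thms. 9 and 11 determine the worst case of the Sparse Rounding Problem up to a universal constant. As in [1, 2], they concern the distance to each quadric separately; the intersection of the quadrics may be empty.

The direction in Lemma 5 is found by eigenvalue computations and a linear system. Each phase ends by compactness, however, and we have neither bounded the number of steps nor tested an implementation. Whether the bound of Eq. (2) can be attained in polynomial time is left open.
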